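# Noisy Gradient Descent Forgets Slowly Without Smoothness (And a Bounded Domain Barely Helps)

Claude

*Autonomous unpublished manuscript*

**Abstract.** On smooth convex losses over a bounded domain, noisy gradient descent forgets its starting point in polynomially many steps, and the privacy loss of its last iterate soon stops growing. We study losses that are only convex and Lipschitz. With step size $\eta$, small gradient noise $\sigma$ and diameter $D$, we show that the worst-case forgetting time is $(D/\eta)^{\Theta(1/\sigma^2)}$ whenever $32\le D/\eta\le e^{1/\sigma^2}$. This also determines, up to constants in the exponent, the worst-case mixing time of the projected Langevin algorithm at large step sizes. We further show that the privacy loss of the last iterate can follow the composition bound for $e^{\Omega(1/\sigma^2)}$ steps. Privacy at all horizons on $n$ examples therefore requires noise $\Omega(1/\sqrt{\log n})$, whereas $O(\sqrt{D/(\eta n)})$ suffices in the smooth case. This requirement is tight up to a factor $\sqrt{\log(D/\eta)}$.

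## 1 Introduction

Noisy stochastic gradient descent is a standard method both for private learning and for sampling. Its classical privacy analysis charges for every iteration, as though the whole trajectory were published. Usually only the final model is released, and one may hope that later noise erases what earlier steps learned.

For smooth convex losses this hope is justified. A gradient step is then non-expansive, and noise steadily merges any two runs. This is *privacy amplification by iteration* [12]. Altschuler and Talwar used it to show that on a bounded domain the algorithm mixes rapidly [2] and its privacy loss levels off [1].

Whether smoothness is needed is a recognized open question; see Chien and Li [9], who treat Hölder continuous gradients. For general Lipschitz convex losses, Bravo, Flores-Mella and Guzmán [7] optimized the amplification argument exactly. They obtain fast mixing only when the noise exceeds the gradients, and a privacy bound that does not vanish as the sample grows. Their work identifies the limits of a proof technique. It leaves open whether the algorithm itself behaves this badly.

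**Our contributions.** We settle the forgetting time up to constants in the exponent. Let $R=D/\eta$. For smooth losses, $O(R^2/\sigma^2)$ steps erase the starting point. We construct a piecewise linear convex loss, in dimension $O(\log R)$, on which $R^{\Omega(1/\sigma^2)}$ steps are needed. We also show that $R^{O(1/\sigma^2)}$ steps always suffice.

We then turn to privacy. Slow forgetting does not imply leakage, because the algorithm must also collect evidence about a single example. We show that it can do so. For $e^{\Omega(1/\sigma^2)}$ steps, the last iterate can hold the exact sum of all noisy observations of one example, while never leaving a ball of radius $\eta$. In the other direction, the privacy loss is bounded uniformly in time, and for fixed $R$ and $\sigma$ the bound vanishes as $n\to\infty$. Thus the privacy loss does level off without smoothness, but only after an exponentially long burn-in.

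**Our techniques.** We start from the construction by which Amir, Koren and Livni [3] showed that gradient descent overfits. It builds on an instability example of Bassily et al. [6]. In [3], an arbitrarily small linear term decides which piece of a maximum is active, and that piece moves the iterate by a full step along a new coordinate. We use this mechanism as a memory cell: a tiny term makes a decision, a full step records it, and the next step acts on the record. The one-step delay lets a convex loss produce a drift that is not monotone, and such a drift can correct errors caused by the noise.

Recording information in the iterate, and doing so with nearly orthogonal vectors, also appears in later generalization bounds [14, 16]. Simulating computation by gradient steps appears in [8]. Annamalai [4] stores privacy-relevant information in the last iterate using a non-convex loss, and Nasr et al. [15] study the statistic revealed by linear losses on an unbounded domain. Our constructions must protect the record against noise for exponentially long, with a fixed convex loss and a bounded domain. Our upper bound is a short consequence of an inequality from [7].

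## 2 Problem Setup and Background

Let $\mathcal W\subset\mathbb R^d$ be compact and convex, with diameter at most $D$. Each example $z$ defines a convex, $1$-Lipschitz loss $f(\cdot;z)$ on $\mathbb R^d$, and $\nabla f$ denotes a fixed measurable choice of subgradient. Our hard losses involve a maximum of differentiable pieces. For these we assume only that the oracle returns the gradient of a maximizing piece, with ties broken by any fixed rule.

**Noisy SGD.** Given $S=(z_1,\dots,z_n)$ and $w_0\in\mathcal W$, the algorithm iterates

$$w_t=\Pi_{\mathcal W}\Big(w_{t-1}-\frac{\eta}{b}\sum_{i\in B_t}\nabla f(w_{t-1};z_i)+\eta\sigma\xi_t\Big).\tag{1}$$

Here $B_t$ is a uniformly random $b$-subset of $[n]$, $\xi_t\sim\mathcal N(0,I)$, and all draws are independent. This is the model of [1]. We write $R=D/\eta$. Replacing $w$ by $w/\eta$ and $f(w)$ by $f(\eta w)/\eta$ lets us assume $\eta=1$ and $D=R$ in all constructions and proofs.

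**Forgetting.** Let $P_S^t(w)$ be the law of $w_t$ when $w_0=w$, and define

$$\Delta(t)=\sup_{w,w'\in\mathcal W}\mathrm{TV}\big(P_S^t(w),P_S^t(w')\big).$$

This quantity is non-increasing and satisfies $\Delta(t+t')\le\Delta(t)\Delta(t')$. The *forgetting time* is the first $t$ with $\Delta(t)\le 1/2$. It agrees with the usual mixing time up to a constant factor.

**Privacy.** Two datasets are neighbors if they differ in one example. A run of length $T$ is $(\epsilon,\delta)$-private if $P_S^T(w_0)(A)\le e^\epsilon P_{S'}^T(w_0)(A)+\delta$ for all neighbors $S,S'$ and events $A$. For $b=n$, composition [11] shows that telling $S$ from $S'$ is no easier than telling $\mathcal N(0,1)$ from $\mathcal N(\mu_T,1)$, where

$$\mu_T=\frac{2\sqrt T}{n\sigma}.\tag{2}$$

**The smooth case.** If the losses are also $(2/\eta)$-smooth, the forgetting time is $O(R^2/\sigma^2)$ [2, 12]. Under mild parameter conditions, the Rényi privacy loss of order $\alpha$ is $O\big(\alpha\min\{T,nR\}/(n\sigma)^2\big)$ [1]. Noise of order $\sqrt{R/n}$ then gives privacy at every horizon.

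**The non-smooth case.** For Lipschitz convex losses, [7, Table 1] gives

$$\mathrm{KL}\big(P_S^k(w)\,\|\,P_S^k(w')\big)\le\frac1{2\sigma^2}\Big(\frac{R^2}{k}+4\sum_{i=1}^k\frac1i\Big).\tag{3}$$

The harmonic sum is the price of non-smoothness, and it does not decay with $k$. Without any convexity, Asoodeh and Diaz [5] obtain time-uniform privacy bounds with constants exponential in $R^2/\sigma^2$.

## 3 Main Results

Throughout, $c>0$ denotes a sufficiently small universal constant. We make no attempt to optimize constants.

### 3.1 Forgetting

Our main result is proved in Section 6.1.

**Theorem 3.1.** *Let $\sigma\le c$ and $R\ge32$. There are a polytope $\mathcal W$ of diameter at most $D$ in dimension $O(\log R)$, a convex $1$-Lipschitz loss $f$, and points $w^+,w^-\in\mathcal W$ with the following property. If every example has loss $f$, then for every batch size and every $t$,*

$$\mathrm{TV}\big(P^t_S(w^+),P^t_S(w^-)\big)\ \ge\ 1-2t\exp\Big(-\frac c{\sigma^2}\min\Big\{\ln R,\frac1{\sigma^2}\Big\}\Big).$$

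The matching upper bound is proved in Section 6.2.

**Theorem 3.2.** *Let $R\ge2$, $0<\beta\le1/e$ and $\tau=\lceil4R^{2+9/\sigma^2}\ln(1/\beta)\rceil$. For every dimension, domain and family of convex $1$-Lipschitz losses:*

1. *$\Delta(\tau)\le\beta$.*
2. *If runs of at most $\tau$ steps are $(\epsilon,\delta)$-private from every starting point, then runs of any length are $(\epsilon,\delta+\beta)$-private. In particular, all runs are $(0,\tau/(n\sigma)+\beta)$-private.*

For small $\sigma$ and $32\le R\le e^{1/\sigma^2}$, the worst-case forgetting time is therefore

$$R^{\Theta(1/\sigma^2)}.$$

The projected Langevin algorithm with step $h$ and an $L$-Lipschitz convex potential is the case $\eta=hL$, $1/\sigma^2=hL^2/2$. In the corresponding range, its worst-case mixing time is $(D/(hL))^{\Theta(hL^2)}$.

Theorem 3.1 also shows that the harmonic sum in (3) cannot be removed. The Bretagnolle–Huber inequality states that $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$. In the same range, it implies that the divergence on our instance at $k=\lceil R^2\rceil$ is $\Omega(\sigma^{-2}\ln R)$, which is the order of (3).

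### 3.2 Privacy

The next theorem, proved in Section 6.3, holds on any domain that has room for one gradient step.

**Theorem 3.3.** *Let $\gamma,\beta\in(0,\frac12]$, $T\ge2$ and $\sigma\le c\gamma/\sqrt{\ln(T/\beta)}$. Put $\ell=\min\{1-\gamma,\gamma b/30\}$. There is $d=O(\log T)$ such that the following holds for every $w_0\in\mathbb R^d$ and every $\mathcal W$ containing the ball of radius $\eta$ around $w_0$. There are convex $1$-Lipschitz losses, neighbors $S_+,S_-$ and a function $\Psi$ such that, under $S_\pm$, the law of $\Psi(w_T)$ is within total variation $\beta$ of the law of*

$$Y_\pm=\pm\,\ell N/b+\sigma\sqrt T\,Z,$$

*where $N\sim\mathrm{Bin}(T,b/n)$ and $Z\sim\mathcal N(0,1)$ are independent.*

The variable $Y_\pm$ is what a linear loss would reveal on an unbounded domain. For $b=n\ge30/\gamma$, the two laws are Gaussians $(1-\gamma)\mu_T$ standard deviations apart. So the composition bound (2) is attained, up to the factor $1-\gamma$ and the error $\beta$, for exponentially many steps.

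**Corollary 3.4.** *Let $n$ be sufficiently large and $2\le R\le n^{1/16}$. Let $\mathrm{adv}$ be the supremum, over horizons and instances, of the total variation distance between the last iterates on neighboring datasets. For every batch size,*

$$\sigma\le\frac c{\sqrt{\ln n}}\ \Longrightarrow\ \mathrm{adv}\ge1-\frac1n,\qquad\qquad\sigma\ge9\sqrt{\frac{\ln R}{\ln n}}\ \Longrightarrow\ \mathrm{adv}\le\frac1{\sqrt n}.$$

## 4 Constructions and Proof Overview

We first describe the ideas informally. The formal construction is in Section 4.1.

**Reading is almost free:** Consider a maximum of pieces that would be tied but for small terms $\kappa\varphi_a(x)$. The piece with the largest $\varphi_a(x)$ wins, however small $\kappa$ is. If this piece also contains the term $-p_a/2$, the gradient step adds $1/2$ to the coordinate $p_a$. The outcome of the comparison is now recorded far above the noise level, and $x$ has moved by only $O(\kappa)$. This is the amplification used in [3].

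**Acting one step later:** To preserve the sign of a coordinate $x\in[-\rho,\rho]$, we would like to push it away from zero on both sides. Monotonicity of the gradient forbids doing so directly. We can, however, record the sign in one step and let the record select a push in the next.

The push has to be weak. A piece that pushes with force $v$ contains the term $-vx$, and this term must not override the record. Hence $|v|\lesssim1/\rho$. A force $1/\rho$ acting over a distance $\rho$ is a barrier of constant height, so it holds the sign for only $e^{O(1/\sigma^2)}$ multiples of the diffusion time.

**Using all scales:** To raise the barrier, we store the bit in $m\approx\log R$ coordinates with geometrically growing ranges, and decode it by a vote. The constraint above allows only about one coordinate to be pushed at full strength at a time. We therefore always repair the smallest-scale coordinate that has strayed. Small scales are repaired quickly, so they rarely delay the larger ones. To reverse the vote, the noise must cross a constant barrier at $\Omega(m)$ scales. The analysis uses the busy-period decomposition familiar from priority queues.

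**Overview of Theorem 3.3:** Here the record is an integer counter, represented by nearly orthogonal vectors. One example nudges a scalar coordinate $u$. At each step, the sign of $u$ tells the counter to go up or down, and the same step moves $u$ by a fixed amount in the opposite direction. This is first-order sigma–delta modulation. The coordinate $u$ stays bounded, yet $u$ and the counter together determine the exact sum of everything added to $u$.

### 4.1 The Construction

Fix an integer $m\ge1$, and set

$$\theta=\tfrac1{64},\qquad\kappa=\tfrac{\theta}{64m},\qquad\rho_j=2^{j+2}\quad(j\in[m]).$$

A *label* is a triple $a=(\pi_a,j_a,s_a)\in\mathcal A=\{0,1\}\times[m]\times\{\pm1\}$. It consists of a parity, a coordinate to push and a direction. The iterate is $w=(p,x)$, and the domain is

$$\mathcal W=\Big\{p\in\mathbb R^{\mathcal A}_{\ge0}:\sum_ap_a=\tfrac18\Big\}\times\prod_{j=1}^m[-\rho_j,\rho_j].$$

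It lies in $\mathbb R^{5m}$ and has diameter at most $2^{m+4}$. Write $y_j=x_j/\rho_j$, and define

$$\varphi_a(x)=s_a\sum_{i=1}^my_i+16^{-j_a}\big(\tfrac12-s_ay_{j_a}\big),$$

$$f(p,x)=\max_{a,a':\ \pi_a\ne\pi_{a'}}\Big\{\tfrac12(p_a-p_{a'})-\theta s_ay_{j_a}+\kappa\varphi_{a'}(x)\Big\}.\tag{4}$$

The piece $(a,a')$ carries out instruction $a$ and records instruction $a'$. Its gradient step adds $\frac12(e_{a'}-e_a)$ to $p$, and adds

$$v=\theta s_ae_{j_a}/\rho_{j_a}-\kappa\nabla\varphi_{a'}$$

to $x$. On $\mathcal W$ we have

$$|\varphi_a|\le2m,\qquad|\partial_i\varphi_a|\le1/\rho_i,\qquad\|v\|\le\theta/4.\tag{5}$$

In particular, $f$ is convex and $1$-Lipschitz.

We start at $w^\pm=(e_{a_0}/8,\pm(\rho_1,\dots,\rho_m))$ for an arbitrary label $a_0$. Call step $t\ge1$ *calm* if $\|\sigma\xi_t\|_\infty\le1/8$, and regard step $0$ as calm. The distance of the first $J$ coordinates from their positive corner is measured by

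$$U_J(t)=\sum_{i\le J}(\rho_i-x_{t,i})^2.$$

The following lemma describes the dynamics. It is proved in Appendix A.

**Lemma 4.1.** *Let $t\ge2$ and $J\in[m]$. Suppose that steps $t-2$ and $t-1$ are calm, that $\sum_iy_{t-2,i}\ge0.1$, and that $U_J(t-1)>0.6\rho_J^2$. Then the piece $(a,a')$ used in step $t$ satisfies*

$$s_a=+1,\qquad j_a\le J,\qquad y_{t-1,j_a}\le\tfrac34.\tag{6}$$

## 5 Discussion

For small noise, boundedness and convexity alone give a much weaker guarantee than the smooth theory suggests. Several questions remain open.

**The remaining logarithm for privacy.** Our forgetting bounds match up to constants in the exponent, but our privacy bounds do not. The burn-in lies between $e^{\Omega(1/\sigma^2)}$ and $R^{O(1/\sigma^2)}$. Theorem 3.1 protects a single bit for the longer time, whereas Theorem 3.3 must protect a whole counter. It also shows that the upper bound cannot be improved through faster mixing.

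**Other domains and extreme diameters.** Theorem 3.3 applies to Euclidean balls, but Theorem 3.1 uses the product of a simplex and a box. We do not know whether the factor $\ln R$ in its exponent is necessary for a ball. We also do not know the correct exponent when $R\gg e^{1/\sigma^2}$.

**The role of smoothing.** As noted in [1], running the algorithm on a suitably smoothed objective restores the smooth guarantees. Our results show that this modification is needed: the noise that the algorithm already injects does not replace it.

## 6 Proofs

### 6.1 Proof of Theorem 3.1

Use the construction of Section 4.1 with

$$m=\min\big\{\lfloor\log_2R\rfloor-4,\ \lfloor2^{-28}/\sigma^2\rfloor\big\},\qquad\lambda=2^{-18}/\sigma^2.$$

For $\sigma\le2^{-14}$ and $R\ge32$, we have $m\ge1$ and $m=\Omega(\min\{\ln R,\sigma^{-2}\})$. The diameter is at most $R$, and $\lambda\ge1024m$.

Start the algorithm at $w^+$. Define

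$$V_t=\sum_{J=1}^m\frac{U_J(t)}{\rho_J^2},\qquad t^*=\min\{t:V_t>0.81m\}.$$

Since $\sum_J(1-y_{t,J})^2\le V_t$, the Cauchy–Schwarz inequality gives

$$\sum_iy_{t,i}\ge0.1m\qquad\text{for all }t<t^*.\tag{7}$$

We will show that

$$\Pr(t^*=t)\le e^{-\lambda m/10}\qquad\text{for every }t\ge1.\tag{8}$$

By (7), it follows that $\sum_iy_{t,i}>0$ with probability at least $1-te^{-\lambda m/10}$. The construction is symmetric under $(x,s)\mapsto(-x,-s)$, and our argument does not depend on tie-breaking. So from $w^-$, the same sum is negative with at least this probability. The theorem follows, and it remains to prove (8).

**Step 1: one iteration.** Let $\zeta_k\in\mathbb R^m$ be the $x$-part of $\xi_k$. Let $h_k^J\in\mathbb R^m$ have entries $\rho_i-x_{k-1,i}\in[0,2\rho_i]$ for $i\le J$, and zeros elsewhere. Projection onto $[-\rho_i,\rho_i]$ does not increase the distance to $\rho_i$. Therefore

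$$U_J(k)\le U_J(k-1)-2\langle h_k^J,v\rangle+2\|v\|^2-2\sigma\langle h_k^J,\zeta_k\rangle+2\sigma^2\|\zeta_k\|^2.$$

By (5),

$$-2\langle h_k^J,v\rangle+2\|v\|^2\le-2\theta s_a(1-y_{k-1,j_a})\mathbf 1[j_a\le J]+4\kappa m+\theta^2/8.$$

The last two terms sum to at most $\theta/8$. Say that step $k$ *serves* $J$ if its piece satisfies (6) with $t=k$. The right-hand side is at most $-3\theta/8$ when step $k$ serves $J$. It is at most $-3\theta/8+5\theta$ in every case.

**Step 2: busy periods.** Suppose that $t^*=t$. For each $J$, let $t_J$ be the last time in $\{0,\dots,t\}$ at which $U_J\le0.6\rho_J^2$. Such a time exists because $U_J(0)=0$. Let $I_k$ be the indicator that step $k$ is not calm.

By Lemma 4.1 and (7), a step $k\in[t_J+2,t]$ serves $J$ unless $I_{k-1}+I_{k-2}\ge1$. Hence at most $2+2\sum_{k=t_J+1}^tI_k$ steps in $(t_J,t]$ fail to serve $J$. Step 1 now gives

$$U_J(t)\le0.6\rho_J^2+10\theta+\sum_{k=t_J+1}^t\Big(-\tfrac{3\theta}8+10\theta I_k+2\sigma^2\|\zeta_k\|^2-2\sigma\langle h_k^J,\zeta_k\rangle\Big).$$

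Define

$$\omega_k=\sum_{J:\,t_J<k}\rho_J^{-2},\qquad g_k=\sum_{J:\,t_J<k}\rho_J^{-2}h_k^J,$$

$$X_k=\omega_k\big(-\tfrac{3\theta}8+10\theta I_k+2\sigma^2\|\zeta_k\|^2\big)-2\sigma\langle g_k,\zeta_k\rangle.$$

Divide the bound on $U_J(t)$ by $\rho_J^2$ and sum over $J$. Since $V_t>0.81m$ and $\sum_J\rho_J^{-2}\le1/48$, we obtain

$$\sum_{k=1}^tX_k>0.2m.\tag{9}$$

We will take a union bound over $(t_1,\dots,t_m)$. From now on, fix this vector deterministically. Then $\omega_k$ is deterministic, and $g_k$ is determined by the first $k-1$ steps.

**Step 3: exponential moments.**

**Claim 6.1.** *For every $k\le t$, $\ \mathbb E[e^{\lambda X_k}\mid\xi_1,\dots,\xi_{k-1}]\le e^{-\omega_k}$.*

*Proof.* Assume $\omega_k>0$, since otherwise $X_k=0$. Let $J_0$ be the smallest $J$ with $t_J<k$. We have $\|h_k^J\|^2\le\frac{16}3\rho_J^2$, and $\sum_{J\ge J_0}\rho_J^{-1}\le2/\rho_{J_0}$. The triangle inequality therefore gives

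$$\|g_k\|^2\le\tfrac{64}3\rho_{J_0}^{-2}\le22\,\omega_k.$$

Apply Hölder's inequality, with exponents $(3,3,3)$, to the three random terms of $X_k$. We show that each resulting factor is at most $e^{\lambda\theta\omega_k/16}$. All expectations are conditional on the past.

For the Gaussian term,

$$\big(\mathbb Ee^{-6\lambda\sigma\langle g_k,\zeta_k\rangle}\big)^{1/3}=e^{6\lambda^2\sigma^2\|g_k\|^2}\le e^{132\lambda^2\sigma^2\omega_k},$$

and $132\lambda\sigma^2\le2^{-10}=\theta/16$.

For the quadratic term, use $\mathbb Ee^{\alpha\|\zeta_k\|^2}\le e^{2\alpha m}$ for $0\le\alpha\le1/4$. This gives

$$\big(\mathbb Ee^{6\lambda\sigma^2\omega_k\|\zeta_k\|^2}\big)^{1/3}\le e^{4\lambda\sigma^2m\omega_k},$$

and $4\sigma^2m\le\theta/16$.

For the indicator, put $\alpha=30\lambda\theta\omega_k\le1/(256\sigma^2)$. A union bound over the $5m$ coordinates gives $q:=\Pr(I_k=1)\le10me^{-1/(128\sigma^2)}$. As $\sigma^{-2}\ge2^{28}m$, we get $qe^\alpha\le1/160$. Hence

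$$\big(\mathbb Ee^{\alpha I_k}\big)^{1/3}\le e^{q\alpha e^\alpha/3}\le e^{\lambda\theta\omega_k/16}.$$

Together with the drift $-3\theta\omega_k/8$, these bounds show that the expectation is at most $e^{-3\lambda\theta\omega_k/16}$. Finally, $3\lambda\theta/16\ge1$. ∎

**Step 4: the union bound.** We have $\sum_{k\le t}\omega_k=\sum_J(t-t_J)/\rho_J^2$. By Claim 6.1 and Markov's inequality, (9) has probability at most

$$e^{-0.2\lambda m}\prod_Je^{-(t-t_J)/\rho_J^2}.$$

Summing over all vectors $(t_1,\dots,t_m)$,

$$\Pr(t^*=t)\le e^{-0.2\lambda m}\prod_{J=1}^m(1+\rho_J^2)\le e^{-0.2\lambda m+5m^2}\le e^{-\lambda m/10}.$$

This proves (8). ∎

### 6.2 Proof of Theorem 3.2

We first recall the argument for (3), to confirm that it covers mini-batches. Fix the batches for $k$ steps. Monotonicity of subgradients shows, as in [6], that every batch gradient $g$ satisfies

$$\|(w-g(w))-(w'-g(w'))\|^2\le\|w-w'\|^2+4.$$

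Run one chain from $w$, and an auxiliary chain from $w'$ with the same noise. When $i$ steps remain, let $\Gamma_i$ be the first chain minus the auxiliary chain, just after the gradient step. Add $\Gamma_i/i$ to the noise of the auxiliary chain. The two chains then coincide after the last step.

Since projection is non-expansive,

$$\|\Gamma_k\|^2\le R^2+4,\qquad\|\Gamma_{i-1}\|^2\le(1-1/i)^2\|\Gamma_i\|^2+4.$$

By induction, $\|\Gamma_i\|^2/i^2\le R^2/k^2+4\sum_{j=i}^kj^{-2}$. By the chain rule, the KL divergence of the shifted noise sequence from the unshifted one is at most $\sum_i\mathbb E\|\Gamma_i\|^2/(2\sigma^2i^2)$. Summing over $i$, applying data processing and averaging over the batches gives (3).

Take $k=\lceil R^2\rceil\le1.25R^2$. The right side of (3) is then at most $9\sigma^{-2}\ln R$. The Bretagnolle–Huber inequality yields

$$\Delta(k)\le1-\tfrac12R^{-9/\sigma^2}.$$

By submultiplicativity, $\lceil2R^{9/\sigma^2}\ln(1/\beta)\rceil$ blocks of $k$ steps bring $\Delta$ down to $\beta$. These blocks take at most $\tau$ steps, which proves the first part.

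For the second part, let $T>\tau$. Let $\nu$ and $\nu'$ be the laws of $w_{T-\tau}$ under $S$ and $S'$. For every event $A$,

$$(\nu P_S^\tau)(A)\le(\nu'P_S^\tau)(A)+\beta\le e^\epsilon(\nu'P_{S'}^\tau)(A)+\delta+\beta.$$

Finally, a step uses the differing example with probability $b/n$, and in that case the Gaussian means differ by at most $2/b$. The one-step laws from a common point are thus within total variation $1/(n\sigma)$. Runs of at most $\tau$ steps are therefore $(0,\tau/(n\sigma))$-private. ∎

### 6.3 Proof of Theorem 3.3

Let $r=\gamma/3$ and $k=\lceil400\ln(2T+3)\rceil$. Choose vectors $v_j\in\mathbb R^k$, for $|j|\le T+1$, such that

$$\|v_j\|=r,\qquad|\langle v_i,v_j\rangle|\le r^2/10\quad(i\ne j).$$

Scaled random sign vectors violate a given inequality with probability at most $2e^{-k/200}$, so such a family exists. Let $d=k+1$ and write $w=(u,x)\in\mathbb R\times\mathbb R^k$. Translate the coordinates so that $w_0=(0,v_0)$.

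Let $\psi$ be the Huber function, equal to $\frac12\|x\|^2$ for $\|x\|\le r/10$ and to $\frac r{10}\|x\|-\frac{r^2}{200}$ otherwise. It is convex and differentiable, with $0\le\psi(x)\le\frac r{10}\|x\|$ and $\|\nabla\psi\|\le r/10$. Define

$$H_{j,s}(u,x)=sru+\langle v_j-v_{j+s},\,x-v_j\rangle+\psi(x-v_j),\qquad H=\max_{|j|\le T,\ s=\pm1}H_{j,s}.$$

Every piece is convex and $3r$-Lipschitz. The losses

$$f(w;z)=H(w)-\ell zu,\qquad z\in\{-1,0,1\},$$

are therefore convex and $1$-Lipschitz. Take $S_\pm=(0,\dots,0,\pm1)$.

**Claim 6.2.** *Let $|j|\le T$ and $\|x-v_j\|\le r/10$. Every maximizing piece at $(u,x)$ has the form $(j,s)$, and its gradient is $(sr,\,x-v_{j+s})$. If $|u|>r/10$, then $s=\operatorname{sign}u$.*

*Proof.* We have $\max_sH_{j,s}\ge r|u|-0.2r^2$. For $i\ne j$, expanding the inner product gives

$$\langle v_i-v_{i+s},\,v_j-v_i\rangle\le-0.7r^2,$$

including when $i+s=j$. Also $\|x-v_i\|\le2.1r$. Hence

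$$H_{i,s}\le r|u|-0.7r^2+0.2r^2+0.21r^2<r|u|-0.2r^2,$$

so no piece with $i\ne j$ is maximizing. The gradient formula follows from $\nabla\psi(x-v_j)=x-v_j$. Finally,

$$H_{j,+1}-H_{j,-1}=2ru+\langle v_{j-1}-v_{j+1},\,x-v_j\rangle,$$

and the last term has absolute value at most $r^2/5$. ∎

Let $E$ be the event that $\|\sigma\xi_t\|\le r/10$ for all $t\le T$. The assumption on $\sigma$ ensures that $r/(10\sigma)\ge\sqrt d+\sqrt{2\ln(T/\beta)}$. Gaussian concentration then gives $\Pr(E)\ge1-\beta$.

Write $\xi_t=(\xi_t^u,\xi_t^x)$, and put

$$\chi_t=\pm\tfrac\ell b\mathbf 1[n\in B_t]+\sigma\xi_t^u.$$

Since $\ell/b\le r/10$, we have $|\chi_t|\le r/5$ on $E$.

We show by induction that, on $E$, no projection occurs and there are integers $|j_t|\le t$ with

$$\|x_t-v_{j_t}\|\le r/10,\qquad|u_t|\le2r.$$

This holds at $t=0$ with $j_0=0$. Suppose it holds at time $t-1$. By Claim 6.2, there is a sign $s_t$ such that, with $j_t=j_{t-1}+s_t$, the update before projection is

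$$x_t=v_{j_t}+\sigma\xi_t^x,\qquad u_t=u_{t-1}-rs_t+\chi_t.$$

If $|u_{t-1}|>r/10$, then $s_t=\operatorname{sign}u_{t-1}$, and so $|u_{t-1}-rs_t|\le r$. Otherwise $|u_{t-1}-rs_t|\le1.1r$. In both cases $|u_t|\le2r$. The new point lies within $2.9r<1$ of $w_0$, so it belongs to $\mathcal W$. This completes the induction.

On $E$, the vector $v_{j_T}$ is the unique codeword nearest to $x_T$. Let $\Psi(u,x)=u+rj$, where $v_j$ is a codeword nearest to $x$. Telescoping gives, on $E$,

$$\Psi(w_T)=u_T+r\sum_{t=1}^Ts_t=\sum_{t=1}^T\chi_t.$$

Unconditionally, the last sum has exactly the law of $Y_\pm$. ∎

### 6.4 Proof of Corollary 3.4

For the first implication, apply Theorem 3.3 on a ball of radius $\eta$, with $\gamma=1/2$, $T=n^4$ and $\beta=n^{-2}$. Then $\ell\ge1/60$, and $Y_\pm$ has mean $\pm\ell T/n$ and variance at most $2T$. By Chebyshev's inequality, the sign of $\Psi(w_T)$ misidentifies the dataset with probability at most $7201/n^2$. Hence $\mathrm{adv}\ge1-1/n$ for large $n$.

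For the second implication, apply Theorem 3.2 with $\beta=1/n$. The assumptions give $R^{2+9/\sigma^2}\le n^{1/4}$ and $1/\sigma\le\sqrt{\ln n}$. Thus

$$\mathrm{adv}\le5n^{-3/4}(\ln n)^{3/2}+1/n,$$

which is at most $n^{-1/2}$ for large $n$. ∎

## A Proof of Lemma 4.1

We use two facts about a single step.

**A calm step records its instruction.** Suppose a calm step uses the piece $(a,a')$, and let $\hat p$ be the $p$-part of the iterate before projection. Whatever the previous value of $p$,

$$\hat p_{a'}\ge\tfrac12-\tfrac18=\tfrac38,\qquad\hat p_{a''}\le\tfrac18+\tfrac18=\tfrac14\quad(a''\ne a').$$

Hence $\langle\hat p-e_{a'}/8,\ e_{a''}-e_{a'}\rangle\le0$ for every $a''$. This is the optimality condition for the projection of $\hat p$ onto the simplex to equal $e_{a'}/8$ (see, e.g., [10, 13]). Since $\mathcal W$ is a product, $p$ and $x$ are projected separately. The step therefore ends with $p=e_{a'}/8$.

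**A recorded instruction is carried out.** Suppose $p=e_a/8$. By (5), the last two terms in each piece of (4) have total absolute value at most $\theta+\theta/32$. The first term equals $1/16=4\theta$ for pieces whose first label is $a$, and is at most $0$ for all other pieces. So the active piece has first label $a$. Among these pieces only the term $\kappa\varphi_{a'}(x)$ varies. Since $\varphi$ does not depend on parity, the second label maximizes $\varphi_{a'}(x)$ over all labels.

**Completing the proof.** Step $t-2$ is calm, so $p_{t-2}$ is a vertex of the simplex. The piece used in step $t-1$ therefore has a second label that maximizes $\varphi(x_{t-2})$. Step $t-1$ is also calm, so this label is recorded, and it becomes the first label $a$ in step $t$.

Because $\sum_iy_{t-2,i}\ge0.1$, labels with sign $+1$ have $\varphi(x_{t-2})\ge0.1-\frac1{32}>0$. Labels with sign $-1$ have $\varphi(x_{t-2})\le-0.1+\frac3{32}<0$. Hence $s_a=+1$, and $j_a$ maximizes $16^{-j}(\frac12-y_{t-2,j})$ over $j$.

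Next, $\sum_{i\le J}\rho_i^2\le\frac43\rho_J^2$. The assumption $U_J(t-1)>0.6\rho_J^2$ thus gives an index $i\le J$ with $(1-y_{t-1,i})^2>0.45$, so that $y_{t-1,i}<0.33$. A calm step changes each $x_j$ by at most $\theta/4+1/8\le1/4$, and so changes each $y_j$ by at most $1/32$. Therefore $y_{t-2,i}<0.4$, and

$$16^{-j_a}\big(\tfrac12-y_{t-2,j_a}\big)>0.1\cdot16^{-J}>\tfrac32\cdot16^{-J-1}.$$

No index larger than $J$ can satisfy this inequality, so $j_a\le J$. The inequality also gives $y_{t-2,j_a}<\frac12$. It follows that $y_{t-1,j_a}\le\frac12+\frac1{32}\le\frac34$. ∎
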